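# Certifiability of Convex Specifications under Single-Neuron Relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex relaxations are used to certify properties that tie a network's output to its input, such as the invariance of a closed loop or the feasibility of a predicted solution. For interval bounds on the outputs, universal approximation theorems guarantee a certifiable network whenever a correct one exists, up to any positive tolerance. We determine exactly when this guarantee extends to general convex specifications. For the triangle relaxation, the infimum of the certified violation over all ReLU networks encoding a function is the larger of two numbers: the true violation of that function, and the violation that *affine* maps must incur on intersections of the input regions. As consequences, (i) the convex hull of a function's outputs can be certified to any accuracy on all convex input sets at once, (ii) the convex hull of its graph can be certified to any accuracy on all boxes if and only if the function is additive, and (iii) four inequalities satisfied by a single ReLU require exponentially many input boxes to certify, whichever network is used.

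## 1 Introduction

Convex relaxations were developed largely to certify adversarial robustness. They are now also applied to physical constraints (Qin et al., 2019) and to the analysis and training of neural controllers (Everett et al., 2021; Harapanahalli & Coogan, 2024). Training for a certificate presupposes that some network has one. For robustness, this is justified by the interval universal approximation theorem (Baader et al., 2020; Wang et al., 2022). That theorem bounds each output separately by constants. It does not cover general constraints that couple the outputs to each other or to the input, which leaves the question:

> *Which specifications can a single-neuron relaxation certify, if the network may be chosen freely?*

To our knowledge, no characterization was known. The closest negative result is due to Baader et al. (2024), who show that no ReLU network encoding $\max(a,b)$ has exact triangle ($\Delta$) bounds on all boxes. Their obstruction disappears once a positive tolerance is allowed.

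**This Work: Certifiability of General Specifications.** We answer the question for all finite lists of convex constraints $c_i(x,y)\le 0$, each imposed on an input polytope $P_i$. Writing $P_S=\bigcap_{i\in S}P_i$, we prove for every ReLU network $f$ that

$$
\inf_{h\text{ encodes }f}\big(\text{certified violation of }h\big)
=\max\Big\{\text{violation of }f,\ \max_{S:\,P_S\ne\emptyset}\ \inf_{a\text{ affine}}\ \max_{i\in S,\,x\in P_S}c_i(x,a(x))\Big\}.
$$

Both directions have parallels in Baader et al. (2024). Their method is to restrict attention to a suitable region and replace an arbitrary network by a very simple one whose relaxation is contained in the original. Our lower bound resembles this replacement, but changes the function and removes every neuron. For the upper bound, we first re-encode their obstruction, the two-input maximum, so that its upper bound becomes nearly exact while its relational lower bounds survive. We then build everything else from this component.

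*Table 1: What the $\Delta$-relaxation can certify for a suitable encoding of a correct function. New results are in bold.*

| Target | Tolerance | Certifiable? |
|---|---|---|
| Output interval of $\max$, all boxes | $0$ | no (Baader et al., 2024) |
| Output intervals, all boxes | any $\epsilon>0$ | yes (Baader et al., 2020) |
| Convex hull of the outputs, all convex sets | any $\epsilon>0$ | **yes** |
| Convex hull of the graph, all boxes | any $\epsilon>0$ | **iff the function is additive** |
| Convex specifications, one input | any $\epsilon>0$ | **yes** |
| Convex specifications, several inputs | any $\epsilon>0$ | **iff affine maps suffice on every $P_S$** |

**Key Results on Limitations.**

- Every single-neuron relaxation of every network contains the graph of an affine map. This gives a barrier independent of width, depth and weights.
- Axis-aligned input splitting can need $2^{\Omega(d)}$ boxes to overcome the barrier in dimension $d$, even if each constraint gets its own partition.

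**Key Results on Constructions.**

- The affine barrier is the only obstruction for $\Delta$, however the input regions overlap.
- Reaching it requires no change to the function that the network computes.

**Implications for Certified Training.** Suppose a controller is to be certified on one region by a single-neuron relaxation. If every affine controller violates the specification by at least $\epsilon$, then no architecture or training method yields a certified violation below $\epsilon$. For linear constraints, one linear program decides this before training. If some affine controller is correct, then every correct ReLU controller has encodings whose certified violation is arbitrarily small. Our encodings are very large, so this second statement concerns existence only.

## 2 Background on Convex Relaxations

We fix notation, describe the analysis, and then define the quantities we compare.

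**Notation.** The domain is $X=[0,1]^d$ and $[n]=\{1,\dots,n\}$. Distances are in the maximum norm, and $K+\epsilon$ is the closed $\epsilon$-neighborhood of $K$. Polytopes are bounded and nonempty. We write $\operatorname{gr}(f,P)=\{(x,f(x)):x\in P\}$.

A network has finitely many neurons $z_j=\operatorname{ReLU}(v_j)$, where $v_j$ is affine in $(x,z_1,\dots,z_{j-1})$. Its output $y\in\mathbb R^m$ is affine in $(x,z)$. A network $h$ *encodes* $f$ if $h=f$ on $X$.

### 2.1 The Triangle Relaxation

For a compact interval $I$, let $\operatorname{ch}_I$ be the chord of ReLU over $I$, that is, its affine interpolant at the endpoints. If $I$ is a point, the chord is constant. The triangle relaxation (Ehlers, 2017; Wong & Kolter, 2018) lets each neuron take any value between the ReLU and its chord.

**Definition 1 (Analysis).** For a nonempty compact convex set $P$, put $Z_0=P$. Let $I_j$ be the range of $v_j$ on $Z_{j-1}$, and let
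$$Z_j=\{(p,z_j):p\in Z_{j-1},\ \operatorname{ReLU}(v_j(p))\le z_j\le \operatorname{ch}_{I_j}(v_j(p))\}.$$
The *analysis* $h^\Delta(P)$ is the set of input-output pairs arising from the last $Z_j$. A statement is *certified on $P$* if it holds throughout that last set.

The analysis is sound, meaning that $\operatorname{gr}(h,P)\subseteq h^\Delta(P)$. If $v_j\le0$ or $v_j\ge0$ is certified, the neuron is *stable* and is handled exactly. Interval bound propagation, zonotopes and DeepPoly/CROWN all produce supersets of $h^\Delta(P)$ (see Salman et al., 2019).

The next fact lets us reason about components separately. Its proof is in Appendix A.

**Lemma 2 (Composition).** Suppose a network contains a copy of $g$, whose input $p$ is an affine function of earlier variables. If $p\in R$ is certified for a compact convex set $R$, then everything certified for $g$ on $R$ is certified for this copy. In particular, $P\subseteq P'$ implies $h^\Delta(P)\subseteq h^\Delta(P')$.

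### 2.2 Definitions

**Definition 3 (Specification).** A *specification* $\Phi$ is a finite list of pairs $(P_i,c_i)$, $i\in[n]$, where $P_i\subseteq X$ is a polytope and $c_i:\mathbb R^d\times\mathbb R^m\to\mathbb R$ is convex. The *violation* of $f$ and the *certified violation* of $h$ are
$$\operatorname{val}(f)=\max_i\max_{\operatorname{gr}(f,P_i)}c_i,\qquad \operatorname{val}^\Delta(h)=\max_i\max_{h^\Delta(P_i)}c_i .$$

**Definition 4 (Affine Value).** For $\emptyset\ne S\subseteq[n]$, let $P_S=\bigcap_{i\in S}P_i$. The *affine value* of $\Phi$ is
$$\operatorname{aff}(\Phi)=\max_{S:\,P_S\neq\emptyset}\ \inf_{a\text{ affine}}\ \max_{i\in S}\ \max_{\operatorname{gr}(a,P_S)}c_i\ \in[-\infty,\infty).$$

The affine map is chosen separately for each $S$. The choices need not be consistent with each other.

## 3 Related Work

We summarize the results closest to ours and the ideas that we borrow.

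**Approximation with Certified Networks.** Baader et al. (2020) construct ReLU networks whose interval bounds approximate the range of a continuous function on every box. Wang et al. (2022) extend this to other activations. Applied to each output, these theorems recover the bounding box of the image. Corollary 15 recovers its convex hull.

**Exact Expressivity.** Mirman et al. (2022) and Baader et al. (2024) rule out exact bounds for the interval and triangle relaxations, respectively. Lemma 5 fits the latter paper's notion of replacement, and we use that paper's two-ReLU step function. Mao et al. (2026) obtain exact output bounds by re-encoding a network and applying multi-neuron relaxations. Our constructions use only the single-neuron relaxation.

**Neural Network Certification.** The convex relaxation barrier of Salman et al. (2019) concerns a fixed network, whereas ours holds across all networks. It does not apply to methods that go beyond Definition 1, such as multi-neuron or multi-input relaxations (Tjandraatmadja et al., 2020) and branching on neurons.

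**Affine Decision Rules.** Restricting decisions to affine functions of the data is classical in robust optimization (Ben-Tal et al., 2004). Such rules are optimal on simplices and can be far from optimal elsewhere (Bertsimas & Goyal, 2012). Thomä et al. (2024) discuss a close relative of our lower bound, in which an outer approximation erases the advantage of lifted piecewise affine rules. Constante-Flores et al. (2025) enforce constraints by blending a network with a safe affine rule, using an input-dependent weight. Our retraction has a similar purpose, but it consists of ReLUs and works inside their relaxation. The decomposition in Lemma 12 is modeled on the disjunctive formulation of Balas (1998).

## 4 The Affine Barrier

We first replace an arbitrary network by one without neurons, and then apply this replacement on the overlaps of a specification.

**Lemma 5 (Affine Replacement).** For every network $h$ and every nonempty compact convex set $P$, there is an affine map $a$ with $\operatorname{gr}(a,P)\subseteq h^\Delta(P)$.

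*Proof.* Run the analysis on $P$ to obtain the intervals $I_j$. For $x\in P$, set $z_j=\operatorname{ch}_{I_j}(v_j)$ for $j=1,2,\dots$ in turn. If $(x,z_1,\dots,z_{j-1})\in Z_{j-1}$, then $v_j\in I_j$, where the chord is at least the ReLU. Hence $(x,z_1,\dots,z_j)\in Z_j$. Each $z_j$ is affine in $x$, and so is the output. $\square$

The same proof covers any univariate activation, because a chord lies in the convex hull of the activation's graph.

**Theorem 6 (Affine Barrier).** Every network $h$ satisfies $\operatorname{val}^\Delta(h)\ge\max\{\operatorname{val}(h),\operatorname{aff}(\Phi)\}$.

*Proof.* The first bound is soundness. For the second, let $P_S\ne\emptyset$. Lemmas 5 and 2 give one affine map $a$ with $\operatorname{gr}(a,P_S)\subseteq h^\Delta(P_S)\subseteq h^\Delta(P_i)$ for all $i\in S$. $\square$

For an example, let $d=2k$, and let $a$ and $b$ be the means of the first and last $k$ inputs. The one-neuron network $y=\max(a,b)$ satisfies
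$$a-y\le0,\qquad b-y\le0,\qquad y-a-b\le0,\qquad y-1\le0 \tag{1}$$
on $X$. No network can be certified to do so, even approximately, without many input boxes.

**Corollary 7 (Input Splitting).** Suppose that for each inequality in (1), $X$ is covered by at most $T$ boxes on which the analysis of $h$ bounds the left-hand side by $\epsilon$. Then
$$\epsilon\ge\frac14-\frac{\log_2T}{k}.$$
In particular, $\epsilon\le 1/8$ requires $T\ge2^{d/16}$, for every network $h$.

The proof is in Appendix A.

## 5 Reaching the Affine Barrier

We now show that Theorem 6 is tight. We build a minimum with an almost exact lower bound (§5.1), turn it into a retraction onto linear constraints (§5.2), and use retractions to glue affine maps (§5.3). The proofs of Lemmas 9–12 and of the corollaries are in Appendix B.

### 5.1 Minimum and Maximum

On $[0,1]^2$, the usual encoding of $\min(a,b)$ has certified lower bound $-1/2$. The following lemma moves this bound towards $0$ while keeping $y\le a$ and $y\le b$.

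**Lemma 8 (Certified Minimum).** For every $\gamma\in(0,\frac12]$, there is a network $g(a,b)$ with output $y$ such that

- $-\gamma\le y\le\min(a,b)$ is certified on $[0,1]^2$, and
- $y=a$ is certified on $E=\{(a,b)\in[0,1]^2:b\ge a+\gamma\}$.

The idea is to compute a fraction of the minimum and then add the minimum of the capped residuals. If the relaxation pushes the first term down, both residuals grow, which forces the second term up.

*Proof.* Let $\theta=1-\gamma$ and $E'=[0,1]\times\{1\}$. We construct networks $g_k$ for which $y=a$ is certified on each of $E$ and $E'$, and
$$\mu_k(a+b-1)\le y\le\min(a,b) \tag{2}$$
is certified on $[0,1]^2$. Here $\mu_0=\frac12$ and $\mu_{k+1}=\mu_k-2\gamma\theta\mu_k^2$. This sequence is positive and decreasing, and its limit must be $0$. Any $g_k$ with $\mu_k\le\gamma$ then proves the lemma.

Take $g_0=a-\operatorname{ReLU}(a-b)$. The chord over $[-1,1]$ gives (2), and the neuron is stably inactive on $E$ and on $E'$. Define $g_{k+1}$ by
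$$y_1=\theta\, g_k(a,b),\qquad a'=1-\operatorname{ReLU}\!\Big(1-\frac{a-y_1}{\gamma}\Big),\qquad b'=1-\operatorname{ReLU}\!\Big(1-\frac{b-y_1}{\gamma}\Big),$$
$$y=y_1+\gamma\, g_k(a',b').$$

*On the square.* By (2),
$$0\le a-y_1\le a+\theta\mu_k(1-a)\le1.$$
So the neuron defining $a'$ has input in $[1-1/\gamma,1]$, and the chord over this interval bounds its output by $1-(a-y_1)$. This certifies
$$a-y_1\le a'\le\min\{1,(a-y_1)/\gamma\},$$
and likewise for $b'$. Thus $(a',b')\in[0,1]^2$, and Lemma 2 lets us apply (2) to the second copy of $g_k$. We get $y\le y_1+\gamma a'\le a$, and similarly $y\le b$. Since $1-2\gamma\mu_k\ge0$, we also get
$$
\begin{aligned}
y&\ge y_1+\gamma\mu_k(a+b-2y_1-1)\\
&\ge\big[(1-2\gamma\mu_k)\theta\mu_k+\gamma\mu_k\big](a+b-1)=\mu_{k+1}(a+b-1).
\end{aligned}
$$

*On $E$ and on $E'$.* Here $y_1=\theta a$. Hence $(a-y_1)/\gamma=a\le1$ and $(b-y_1)/\gamma\ge1$. Both new neurons are stable, and $(a',b')=(a,1)\in E'$. Therefore $y=\theta a+\gamma a=a$. $\square$

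Chaining this network gives a maximum of many affine functions, with an upper bound of our choice in place of the chord.

**Lemma 9 (Capped Maximum).** Let $I\subseteq R$ be polytopes and let $w,\varphi_1,\dots,\varphi_J$ be affine. Put $\varphi=\max(0,\varphi_1,\dots,\varphi_J)$, and assume that $\varphi\le w$ on $R$ and $\varphi=0$ on $I$. For every $\eta>0$, there is a network with output $z$ such that $\varphi-\eta\le z\le w+\eta$ is certified on $R$ and $z=0$ is certified on $I$.

### 5.2 Retractions

A capped maximum lets us move a relaxed set in one direction while leaving a chosen subset untouched.

**Lemma 10 (Directional Step).** Let $I\subseteq R$ be polytopes, and let $A(p)=p+w(p)\nu$, where $\nu$ is a vector and $w$ is affine and nonnegative on $R$. For every $\eta>0$, there is a network with output of the form $p+z\nu$ that is certified on $I$ to equal $p$, and certified on $R$ to lie in
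$$\operatorname{conv}\big(A(R)\cup I\big)+[-\eta,\eta]\nu .$$

We apply many small steps, one coordinate at a time, to imitate a contraction towards the origin. The initial set shrinks away, and what remains is close to the convex hull of $I$ and its contracted copies.

**Lemma 11 (Retraction).** Let $C\in\mathbb R^{J\times s}$ and $M,\eta>0$, and put $R_0=[-M,M]^s\times[0,M]^J$. There is a network $(u,r)\mapsto u'$ such that

- $Cu'\le r+\eta\mathbf 1$ is certified on $R_0$, and
- $u'=u$ is certified on $I=\{(u,r)\in R_0:Cu\le r\}$.

The condition $r\ge0$ makes $u'=0$ an affine solution, in agreement with Lemma 5.

### 5.3 Gluing Affine Maps

Describe each polytope $P_i$ by a finite set $\mathcal L_i$ of linear forms on $\mathbb R^{d+1}$:
$$P_i=\{x:\ell(x,1)\ge0\text{ for all }\ell\in\mathcal L_i\}.$$
We include the form $(x,t)\mapsto t$ in each $\mathcal L_i$. Repeated retractions split $(x,1)$ into one part for each overlap $P_S$.

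**Lemma 12 (Decomposition).** For polytopes $P_1,\dots,P_N$ and $\eta>0$, there is a network with outputs $q_S\in\mathbb R^{d+1}$, $S\subseteq[N]$, such that the following are certified on every $P_i$:

1. $\sum_S q_S=(x,1)$.
2. $q_S=0$ whenever $i\notin S$.
3. $\ell(q_S)\ge-\eta$ for all $j\in S$ and $\ell\in\mathcal L_j$.

By §4, the analysis on $P_i$ must contain the graph of the function and one affine patch over each overlap inside $P_i$. We can now show that these patches may be prescribed freely and that nothing else is forced.

**Theorem 13 (Prescribed Analysis).** Let $f$ be a network and let $P_1,\dots,P_n\subseteq X$ be polytopes. For each nonempty $S\subseteq[n]$, let $a_S:\mathbb R^d\to\mathbb R^m$ be affine, and put
$$K_i=\operatorname{conv}\Big(\operatorname{gr}(f,P_i)\cup\bigcup_{S\ni i}\operatorname{gr}(a_S,P_S)\Big).$$
For every $\epsilon>0$, some network $h$ encoding $f$ satisfies $h^\Delta(P_i)\subseteq K_i+\epsilon$ for all $i\in[n]$.

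*Proof.* Put $\beta=\epsilon/4$. The argument has four steps.

**First – Refinement.** Cover $X$ by boxes $P_{n+1},\dots,P_N\subseteq X$, on each of which both $x$ and $f(x)$ vary by at most $\beta$. Consider $S\subseteq[N]$ with $S\not\subseteq[n]$. If $P_S\neq\emptyset$, choose $x_S\in P_S$ and let $a_S$ be the constant $f(x_S)$. Otherwise let $a_S=0$. For $i\in[N]$, define
$$G_i=\operatorname{conv}\bigcup_{S\subseteq[N],\ S\ni i}\operatorname{gr}(a_S,P_S).$$
Each new patch lies within $\beta$ of $(x_S,f(x_S))$. Hence $G_i\subseteq K_i+\beta$ for $i\le n$. For $i>n$, the output coordinates of $G_i$ lie in $\operatorname{conv}f(P_i)$.

**Second – Network Form.** Let $\hat a_S$ be the linear map with $\hat a_S(x,1)=a_S(x)$. Take the network of Lemma 12, with $\eta$ chosen below, and define
$$h_0=\sum_{S\ne\emptyset}\hat a_S(q_S).$$
On $P_i$, its output $y$ is certified to satisfy
$$(x,1,y)=\sum_{S\ni i}\big(q_S,\hat a_S(q_S)\big). \tag{3}$$

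**Third – Error Bound.** For $S\neq\emptyset$, let $\mathcal C_S$ be the cone on which all forms in $\bigcup_{j\in S}\mathcal L_j$ are nonnegative. Since the polytopes are bounded,
$$\mathcal C_S=\{t(x,1):t\ge0,\ x\in P_S\}\cup\{0\}.$$
Hoffman's bound (1952) states that the distance to the solution set of a fixed feasible linear system is at most a constant times the largest violation. So each $q_S$ is within $H\eta$ of some $q_S^*\in\mathcal C_S$, with $H$ independent of $\eta$.

Replacing every $q_S$ by $q_S^*$ changes the right side of (3) by at most $H'\eta$, where $H'$ is also independent of $\eta$. If $H'\eta<1$, the new sum has the form $t(x^*,1,y^*)$ with $(x^*,y^*)\in G_i$ and $|t-1|\le H'\eta$. The sets $G_i$ are bounded, so a sufficiently small $\eta$ gives
$$h_0^\Delta(P_i)\subseteq G_i+\beta\qquad\text{for all }i\in[N].$$
For $i\le n$, this yields $h_0^\Delta(P_i)\subseteq K_i+2\beta$. For $i>n$, together with soundness, it yields $\|h_0-f\|\le2\beta$ on $X$.

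**Fourth – Exact Encoding.** Let $\tau=2\beta$ and
$$\operatorname{clip}(t)=\tau-\operatorname{ReLU}\big(2\tau-\operatorname{ReLU}(t+\tau)\big).$$
This function is the identity on $[-\tau,\tau]$. In any analysis the inner neuron is nonnegative, so the outer neuron lies in $[0,2\tau]$ and the output lies in $[-\tau,\tau]$. Applying it coordinatewise, the network $h=h_0+\operatorname{clip}(f-h_0)$ encodes $f$ and satisfies $h^\Delta(P_i)\subseteq K_i+4\beta$ for $i\le n$. $\square$

Combining the two directions gives our main result.

**Theorem 14 (Certifiability).** For every specification $\Phi$ and every network $f$,
$$\inf_{h\text{ encodes }f}\operatorname{val}^\Delta(h)=\max\{\operatorname{val}(f),\operatorname{aff}(\Phi)\}.$$

*Proof.* Theorem 6 gives "$\ge$". Conversely, let $\alpha$ exceed the right side. For each $S$ with $P_S\ne\emptyset$, choose an affine $a_S$ such that $c_i\le\alpha$ on $\operatorname{gr}(a_S,P_S)$ for all $i\in S$. Choose the remaining $a_S$ arbitrarily. By convexity, $c_i\le\alpha$ on the compact set $K_i$ of Theorem 13. Each $c_i$ is continuous, so letting $\epsilon\to0$ in that theorem shows that the infimum is at most $\alpha$. $\square$

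For example, the best certified violation of (1) without splitting is exactly $1/4$, as an infimum over all encodings of $\max$. Corollary 7 gives the lower bound, and the affine map $(a+b)/2+1/4$ gives the upper bound.

### 5.4 Consequences

If only the outputs are constrained, constant patches cost nothing. This upgrades interval universal approximation from bounding boxes to convex hulls, which is the most that a convex relaxation can deliver.

**Corollary 15 (Output Hulls).** For every continuous $f:X\to\mathbb R^m$ and $\epsilon>0$, there is a network $h$ such that, for every nonempty compact convex $P\subseteq X$, the set of outputs in $h^\Delta(P)$ is within Hausdorff distance $\epsilon$ of $\operatorname{conv}f(P)$. If $f$ is a network, $h$ can be chosen to encode it.

Keeping the relation between input and output is much more restrictive.

**Corollary 16 (Graph Hulls).** For a network $f$, the following are equivalent.

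1. For every $\epsilon>0$, some $h$ encoding $f$ satisfies $h^\Delta(B)\subseteq\operatorname{conv}\operatorname{gr}(f,B)+\epsilon$ for all boxes $B\subseteq X$.
2. On $X$, the function has the form $f(x)=\sum_{k=1}^d f_k(x_k)$.

Finally, there is no barrier for a single input.

**Corollary 17 (Simplices).** If every nonempty $P_S$ is a simplex, as is always the case for $d=1$, then $\inf_{h\text{ encodes }f}\operatorname{val}^\Delta(h)=\operatorname{val}(f)$.

## 6 Conclusion

We characterized the convex specifications that the triangle relaxation can certify when the network may be chosen freely. Up to any positive tolerance, a correct function has a certifiable encoding exactly when affine maps meet the specification on each overlap of its input regions. This condition always holds for output constraints and for univariate inputs. It can fail for two inputs and one output, and then no increase in network size helps.

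Two questions remain. Our construction is inefficient, since already the network of Lemma 8 has size exponential in $1/\gamma^2$, and we do not know the smallest sufficient size. Also, the barrier applies to DeepPoly and other weaker relaxations, but we have shown that it can be reached only for $\Delta$.

## A Deferred Proofs on the Barrier

**Proof of Lemma 2.** By convexity of ReLU, $I\subseteq I'$ implies $\operatorname{ch}_I\le\operatorname{ch}_{I'}$ on $I$. In particular, any interval containing the range of $v_j$ gives a valid chord bound.

Let $Z_j$ and $I_j$ come from the analysis of $g$ on $R$. We show by induction that the variables $(p,z_1,\dots,z_j)$ of the copy always lie in $Z_j$. For $j=0$, this is the hypothesis. If it holds for $j-1$, then the range of $v_j$ in the larger network is contained in $I_j$. Hence $\operatorname{ReLU}(v_j)\le z_j\le\operatorname{ch}_{I_j}(v_j)$, which is the claim for $j$. $\square$

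**Proof of Corollary 7.** We may intersect all boxes with $X$. There are at most $T^4$ ways to choose one box from each cover, so some resulting intersection $Q$ contains at least $2^d/T^4$ vertices of $X$. Call a coordinate *free* if the corresponding side of $Q$ is $[0,1]$. If $s$ coordinates are not free, then $Q$ contains at most $2^{d-s}$ vertices of $X$. Thus $s\le4\log_2T$.

By Lemmas 5 and 2, some affine map satisfies all of (1) on $Q$ up to $\epsilon$. Fix the coordinates that are not free at values allowed by $Q$. Set all free coordinates in the first half to $i\in\{0,1\}$, and all those in the second half to $j\in\{0,1\}$. Write $a_i,b_j$ for the resulting means and $y_{ij}$ for the value of the affine map. Then
$$a_1+b_1-2\epsilon\le y_{10}+y_{01}=y_{00}+y_{11}\le a_0+b_0+1+2\epsilon .$$
Since $(a_1-a_0)+(b_1-b_0)=2-s/k$, we obtain $4\epsilon\ge1-s/k$. $\square$

## B Deferred Proofs on the Constructions

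We use Lemma 2 whenever one network is placed inside another.

### B.1 Minimum and Maximum

**Proof of Lemma 9.** If $J=0$, take $z=0$. Otherwise put $\delta=\eta/J$. Choose $M\ge2\delta$ so large that $w+\eta\le M$ and $w-\varphi_j+\eta\le M$ on $R$ for all $j$. Let $g$ be the network of Lemma 8 for $\gamma=\delta/M$. Define $y_0=w$ and
$$a_j=\frac{y_{j-1}+(j-1)\delta}{M},\qquad b_j=\frac{w-\varphi_j+j\delta}{M},\qquad y_j=M\,g(a_j,b_j)-(j-1)\delta .$$

On $R$, assume inductively that $-(j-1)\delta\le y_{j-1}\le w$ is certified. Then $(a_j,b_j)\in[0,1]^2$, and Lemma 8 certifies
$$-j\delta\le y_j\le y_{j-1},\qquad y_j\le w-\varphi_j+\delta .$$
Hence $z=w-y_J$ satisfies $z\ge0$, $z\ge\varphi_j-\delta$ for all $j$, and $z\le w+\eta$.

On $I$, assume inductively that $y_{j-1}=w$ is certified. Then $b_j-a_j=(\delta-\varphi_j)/M\ge\gamma$, so $(a_j,b_j)\in E$ and $y_j=w$. Hence $z=0$. $\square$

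### B.2 Retractions

**Proof of Lemma 10.** Write the polytope $R'=\operatorname{conv}(A(R)\cup I)$ as the solution set of finitely many affine inequalities $\psi\le0$. Let $\varphi_1,\dots,\varphi_J$ be those $\psi$ that strictly decrease along $\nu$, scaled so that $\varphi_j(p+z\nu)=\varphi_j(p)-z$. Put $\varphi=\max(0,\varphi_1,\dots,\varphi_J)$.

Since $A(R)\subseteq R'$ and $w\ge0$, we have $\varphi\le w$ on $R$. Since $I\subseteq R'$, we have $\varphi=0$ on $I$.

Let $p\in R$ and $t\in[\varphi(p),w(p)]$. Then $\varphi_j(p+t\nu)\le0$ for every $j$. Each remaining $\psi$ is nondecreasing along $\nu$, so $\psi(p+t\nu)\le\psi(A(p))\le0$. Thus $p+t\nu\in R'$.

Now take $z$ from Lemma 9. It is certified on $R$ to be within $\eta$ of the nonempty interval $[\varphi(p),w(p)]$, and on $I$ to be zero. The output $p+z\nu$ has both required properties. $\square$

**Proof of Lemma 11.** Put $L=M+1$, and let $\|C\|$ be the largest absolute row sum of $C$. Choose $\delta>0$ with $7\delta L\le1$ and $7\delta L\|C\|\le\eta$. Choose $k\ge1$ with $(1-\delta)^{2k}M\le\delta L$. Set $T=2sk$ and $\eta'=\delta L/T$.

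*The steps.* Let $A_1,\dots,A_T$ run cyclically through the $2s$ maps
$$u_j\mapsto u_j+\delta(\pm L-u_j),\qquad j\in[s],$$
each of which fixes $r$ and the other coordinates of $u$. Each map sends the box $W=[-L,L]^s\times[0,M]^J$ into itself. It has the form required by Lemma 10, with $\nu_t=\pm e_j$ and $w_t=\delta(L\mp u_j)\ge0$ on $W$. Define polytopes
$$R_t=\operatorname{conv}\big(A_t(R_{t-1})\cup I\big)+[-\eta',\eta']\nu_t .$$
All of them contain $I$.

*Products of steps.* Let $B_{\tau,t}=A_t\circ\dots\circ A_{\tau+1}$, with $B_{t,t}$ the identity. Any $2s$ consecutive steps send each $u_j$ to $(1-\delta)^2u_j\pm\delta^2L$. Over any number of such cycles, the additive terms total at most
$$\frac{\delta^2L}{1-(1-\delta)^2}\le\delta L$$
in absolute value. An incomplete cycle moves each coordinate at most twice, each time by at most $2\delta L$. So for $(u,r)\in R_0$,
$$B_{\tau,t}(u,r)=(\kappa u+e,\ r),\qquad \kappa=(1-\delta)^{2\lfloor (t-\tau)/(2s)\rfloor},\qquad\|e\|\le5\delta L. \tag{4}$$

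*The sets $R_t$.* Let $U=[-1,1]^s\times\{0\}$. The linear part of each $A_t$ maps $U$ into $U$. Induction on $t$ therefore gives
$$R_t\subseteq\operatorname{conv}\Big(B_{0,t}(R_0)\cup\bigcup_{\tau=1}^tB_{\tau,t}(I)\Big)+t\eta'U. \tag{5}$$
By (4) and (5), every point of $R_t$ has $\|u\|\le M+6\delta L\le L$. Hence $R_t\subseteq W$ for all $t\le T$.

*The network.* We can thus apply Lemma 10 to $I\subseteq R_{t-1}$ and $A_t$, with tolerance $\eta'$, for each $t$. Compose the resulting $T$ networks. The composition never changes $r$. It is certified on $I$ to be the identity, and on $R_0$ to have output in $R_T$.

It remains to bound $Cu-r$ on $R_T$. If $(u,r)\in I$, then $C(\kappa u)\le\kappa r\le r$. By (4), every entry of $Cu-r$ is therefore at most $5\delta L\|C\|$ on each $B_{\tau,T}(I)$. On $B_{0,T}(R_0)$ we have $\|u\|\le6\delta L$ and $r\ge0$, so every entry is at most $6\delta L\|C\|$. By (5), every entry is at most $7\delta L\|C\|\le\eta$ on $R_T$. $\square$

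### B.3 Decomposition

**Proof of Lemma 12.** Put $\eta_k=k\eta/N$ and $\mathcal L=\bigcup_j\mathcal L_j$. For $k=0,\dots,N$, we construct vectors $q^k_S$, $S\subseteq[k]$, such that the following are certified on every $P_i$, $i\in[N]$:

- (a) $\sum_Sq_S^k=(x,1)$.
- (b) $q_S^k=0$ if $i\in[k]\setminus S$.
- (c) $\ell(q_S^k)\ge-\eta_k$ for all $j\in S\cup\{i\}$ and $\ell\in\mathcal L_j$.

The case $k=N$ proves the lemma. For $k=0$, take $q^0_\emptyset=(x,1)$.

For the step from $k$ to $k+1$, fix $S\subseteq[k]$ and write $q=q_S^k$. For each $\ell\in\mathcal L$, add one neuron to compute
$$r_\ell=\eta_k+\operatorname{ReLU}(-\ell(q)-\eta_k).$$
Every analysis certifies $r_\ell\ge0$ and $\ell(q)+r_\ell\ge0$. Consider the following system in $u\in\mathbb R^{d+1}$:
$$-\ell(u)\le r_\ell\quad\text{and}\quad \ell(u)\le\ell(q)+r_\ell\qquad(\ell\in\mathcal L), \tag{6}$$
$$-\ell(u)\le\eta_k\qquad(\ell\in\mathcal L_{k+1}). \tag{7}$$
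Its right-hand sides are certified to be nonnegative. They and $q$ are bounded by some $M$ over the $N$ analyses, because each analysis is compact. Feed $u=q$ and these right-hand sides to the retraction of Lemma 11, with tolerance $\eta/N$. Call its output $u'$, and set
$$q^{k+1}_{S\cup\{k+1\}}=u',\qquad q^{k+1}_S=q-u'.$$

Property (a) is preserved by construction.

For (b), note that $u=q$ always satisfies (6). On $P_{k+1}$, it also satisfies (7), by (c). The retraction is then the identity, so $q^{k+1}_S=0$. On $P_i$ with $i\in[k]\setminus S$, we have $q=0$, which satisfies the whole system. Then $u'=0$ and both new vectors vanish.

For (c), work on $P_i$ and let $\ell\in\mathcal L_j$ with $j\in S\cup\{i\}$. By the induction hypothesis, the neuron in $r_\ell$ is stably inactive, so $r_\ell=\eta_k$. Since $u'$ satisfies (6) up to $\eta/N$, we get
$$\ell(u')\ge-\eta_{k+1},\qquad \ell(q-u')\ge-\eta_{k+1}.$$
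Finally, (7) gives $\ell(u')\ge-\eta_{k+1}$ for $\ell\in\mathcal L_{k+1}$. $\square$

### B.4 Consequences

**Proof of Corollary 15.** ReLU networks are uniformly dense in the continuous functions on $X$, so it suffices to treat a network $f$. Divide $X$ into grid cells of side at most $\delta$, where inputs at distance at most $\delta$ have outputs at distance at most $\epsilon/2$. Let the $P_i$ be the finitely many convex hulls of nonempty unions of cells.

For $P_S\ne\emptyset$, let $a_S$ be a constant from $f(P_S)$. The outputs in $K_i$ then form exactly $\operatorname{conv}f(P_i)$. Take $h$ from Theorem 13 with tolerance $\epsilon/2$.

Given $P$, let $P_i$ be the convex hull of the cells that meet $P$. Then $P\subseteq P_i\subseteq P+\delta$. By Lemma 2, the outputs in $h^\Delta(P)$ lie in
$$\operatorname{conv}f(P_i)+\epsilon/2\subseteq\operatorname{conv}f(P)+\epsilon.$$
They contain $\operatorname{conv}f(P)$ because the analysis is sound and convex. $\square$

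**Proof of Corollary 16.** Assume statement 1 and fix a box $B$. By Lemma 5, there are affine maps whose graphs over $B$ lie arbitrarily close to the compact set $\operatorname{conv}\operatorname{gr}(f,B)$. A vertex $v$ is an extreme point of $B$, so the only point of this set above $v$ is $(v,f(v))$. The affine maps therefore converge to $f$ on the vertices of $B$. Take $B=\prod_k[0,x_k]$. The identity
$$a(x)=a(0)+\sum_k\big(a(x_ke_k)-a(0)\big)$$
holds for every affine $a$ and involves only vertices of $B$. It thus holds for $f$, which gives statement 2.

Now assume statement 2. Choose a grid so fine that inputs within one cell width of each other differ by at most $\epsilon/2$, as do their outputs. Let the $P_i$ be all boxes with vertices on this grid. Each nonempty $P_S$ is a box. Let $a_S$ be the sum over $k$ of the affine interpolants of $f_k$ at the endpoints of its $k$-th side.

For $x\in P_S$, take a random vertex $V$ of $P_S$ with mean $x$. Additivity gives $\mathbb E f(V)=a_S(x)$, so $\operatorname{gr}(a_S,P_S)\subseteq\operatorname{conv}\operatorname{gr}(f,P_S)$. Hence $K_i=\operatorname{conv}\operatorname{gr}(f,P_i)$. Take $h$ from Theorem 13 with tolerance $\epsilon/2$. For any box $B$, the smallest grid box $P_i\supseteq B$ satisfies
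$$h^\Delta(B)\subseteq K_i+\epsilon/2\subseteq\operatorname{conv}\operatorname{gr}(f,B)+\epsilon. \qquad\square$$

**Proof of Corollary 17.** Let $a_S$ be an affine map that agrees with $f$ on the vertices of the simplex $P_S$. For $i\in S$, convexity gives $c_i\le\operatorname{val}(f)$ on $\operatorname{gr}(a_S,P_S)$. Thus $\operatorname{aff}(\Phi)\le\operatorname{val}(f)$, and Theorem 14 applies. $\square$
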